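\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mtv}{\boldsymbol{\delta}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tv}[1]{\nrm{#1}_{\textup{\tiny\textsf{TV}}}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{The exact lower envelope in the tensorization\\ of the variational distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mtv$ be the sequence of total variation distances between the marginals of two product measures. Kontorovich proved that the distance between the products is at least $0.1798\min\{1,\nrm{\mtv}_2\}$. We determine the best possible lower bound at every value of $r=\nrm{\mtv}_2$. It equals $r/\sqrt2$ up to $r=2\sqrt2-2$, then passes through infinitely many polynomial pieces whose breakpoints accumulate at $r=1$, and equals $\erf(r/\sqrt2)$ from there on. The $m$th piece is attained by $2m$ identical symmetric coins. For $r\le1$, we also find the minimum when the number of factors is a prescribed even integer.
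\end{abstract}

\section{Introduction}

The total variation distance between two distributions is the advantage of the best test for telling them apart. When several independent observations are available, one would like to know how much of an advantage they guarantee jointly, given only the advantage that each offers alone. Exact computation of the distance between product measures is $\#$P-hard \citep{BGM23}, so explicit inequalities are of particular value. In this paper we find the optimal inequality in terms of the Euclidean norm of the individual advantages.

\paragraph{Notation.}
Distributions live on finite sets, and $\tv{P-Q}=\frac12\sum_\omega|P(\omega)-Q(\omega)|$. Given pairs $(P_i,Q_i)$, $1\le i\le n$, we put
\[
V=\tv{P_1\otimes\cdots\otimes P_n-Q_1\otimes\cdots\otimes Q_n},\qquad
\delta_i=\tv{P_i-Q_i},\qquad \mtv=(\delta_1,\ldots,\delta_n).
\]
We write $\Ber(p)$ for the Bernoulli law with mean $p$, or for the product of such laws when $p$ is a vector. For real $s\ge2$ and $x\in[0,1]$, let
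\[
T_s(x)=c_s\int_0^x(1-z^2)^{s/2-1}\dd z,\qquad
c_s=\frac{2\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2)},
\]
so that $T_s(1)=1$. Finally, define
\[
F_m(r)=T_{2m}\Big(\min\Big\{1,\frac r{\sqrt{2m}}\Big\}\Big),\qquad F(r)=\inf_{m\in\mathbb N}F_m(r).
\]
For $r\le\sqrt{2m}$, the number $F_m(r)$ is the distance between $\Ber(\frac{1+x}2)^{\otimes2m}$ and $\Ber(\frac{1-x}2)^{\otimes 2m}$ with $x=r/\sqrt{2m}$. For example, $F_1(r)=r/\sqrt2$ and $F_2(r)=3r/4-r^3/16$ in this range.

The main theorem of \citet{Kon25} states that
\begin{equation}\label{eq:old}
V\ge0.1798\min\{1,\nrm{\mtv}_2\}.
\end{equation}
Our main result replaces the right-hand side by the largest possible function of $\nrm{\mtv}_2$.

\begin{theorem}\label{thm:main}
For every $n$ and all pairs $(P_i,Q_i)$, $1\le i\le n$,
\[
V\ge F(\nrm{\mtv}_2).
\]
For every $r>0$, the infimum of $V$ over all $n$ and all families with $\nrm{\mtv}_2=r$ equals $F(r)$.
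\end{theorem}

The optimal number of coins changes infinitely often as $r$ grows to $1$.

\begin{theorem}\label{thm:shape}
For each $m\ge1$, the equation $F_m(r)=F_{m+1}(r)$ has a unique solution $r_m\in(0,1)$. These solutions increase strictly to $1$, and, with $r_0=0$,
\[
F(r)=\begin{cases}F_m(r),& r_{m-1}\le r\le r_m,\\ \erf(r/\sqrt2),& r\ge1.\end{cases}
\]
\end{theorem}

Here $r_1=2\sqrt2-2\approx0.8284$ and $r_2\approx0.8996$. In particular, $V\ge\nrm{\mtv}_2/\sqrt2$ whenever $\nrm{\mtv}_2\le2\sqrt2-2$, and neither the constant nor the range can be increased. Since $F$ is concave, the best constant in \eqref{eq:old} can be read off as $F(1)\approx0.6827$. Even with that constant, \eqref{eq:old} is sharp only at $r=1$.

The method also settles the problem in a fixed even dimension.

\begin{theorem}\label{thm:dim}
Let $n$ be even and $0<r\le1$. The minimum of $V$ over families of $n$ pairs with $\nrm{\mtv}_2=r$ is $\min_{1\le m\le n/2}F_m(r)$.
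\end{theorem}

A Fourier representation bounds $V$ below by an average of the quantities $T_s(r/\sqrt s)$ over \emph{real} $s\ge2$. This suffices for $r\le3/4$ and for $r\ge1$. In between, where all the breakpoints lie, the minimum over real $s$ is generally smaller than $F(r)$. Most of our work goes into showing that only even integers $s$ matter.

\paragraph{Open problem.}
Theorem~\ref{thm:dim} does not cover a prescribed odd number of factors. What is the minimum of $V$ in that case, as a function of $r$?

\paragraph{Related work.}
\citet{AKVZ26} characterized $V$ up to universal constants by a square function of the marginal scores, and \citet{Smi26} independently gave a characterization for Bernoulli products. Both recover \eqref{eq:old} with an unspecified constant, and neither determines the minimum of $V$ at a given $\nrm{\mtv}_2$. Other constant-factor estimates appear in \citet{Kon26a,Kon26b} and \citet{AKS26}. For approximation algorithms, see \citet{FGJW23}, \citet{FLL24} and \citet{ABG26}.

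For symmetric coins and $r\to0$, Theorem~\ref{thm:main} reduces to the sharp $L_1$ Khintchine inequality of \citet{Sza76}. Our first step follows the proof of that inequality by \citet{Haa81}, which combines a Fourier integral with the AM--GM inequality and treats a dominant coefficient separately. Fourier formulas for error probabilities such as \eqref{eq:fourier} are standard in coding theory \citep[Chapter 4]{RU08}. The doubled pair $(P\otimes Q,Q\otimes P)$ is also used by \citet{Smi26}. Two Markov kernels are borrowed from \citet{Kon25,Kon26a}, as indicated below.

\section{Proofs}

\subsection{Reduction to Bernoulli, symmetrization and majority}\label{sec:red}

Markov kernels do not increase total variation. As in \citet{Kon25}, we replace the $i$th observation by the indicator of $\{P_i>Q_i\}$, which preserves $\delta_i$, and we discard the coordinates with $\delta_i=0$. The lower bounds to be proved are continuous in $r$, so we may assume that
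\[
P_i=\Ber(p_i),\quad Q_i=\Ber(q_i),\quad 0<q_i<p_i<1,\quad \delta_1\ge\delta_2\ge\cdots.
\]
Throughout, we write
\[
r=\nrm{\mtv}_2,\qquad w_i=\delta_i^2/r^2,\qquad \beta_i=p_i+q_i-1.
\]
If $w_1\ge1/2$, then $V\ge\delta_1\ge F_1(r)$, which implies the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:dim}. \emph{We therefore assume that $w_1<1/2$.}

\begin{lemma}\label{lem:maj}
Let $N$ be odd, let $p,q\in[0,1]^N$, and let $\bar\gamma$ be the average of the numbers $\gamma_i=|p_i-q_i|/(1+|p_i+q_i-1|)$. Then $\tv{\Ber(p)-\Ber(q)}\ge T_{N+1}(\bar\gamma)$.
\end{lemma}

\begin{proof}
The symmetrization lemma in \citet{Kon25}, due to T.~Steinke, provides a kernel sending $\Ber(p_i)$ to $\Ber(\frac{1+\gamma_i}2)$ and $\Ber(q_i)$ to $\Ber(\frac{1-\gamma_i}2)$. By \citet[Lemma A.1]{Kon26a}, a single kernel sends $\Ber(\frac{1\pm a}2)\otimes\Ber(\frac{1\pm b}2)$ to $\Ber(\frac{1\pm(a+b)/2}2)^{\otimes2}$ for both choices of sign. Repeated averaging and a passage to the limit reduce us to the pair $\Ber(\frac{1\pm\bar\gamma}2)^{\otimes N}$.

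For the pair $\Ber(\frac{1\pm x}2)^{\otimes N}$, the advantage of the majority vote is $0$ at $x=0$ and $1$ at $x=1$. Its derivative in $x$ is $N$ times the probability of a tie among $N-1$ votes, which is proportional to $(1-x^2)^{(N-1)/2}$. The advantage is therefore $T_{N+1}(x)$.
\end{proof}

\subsection{Interpolating the number of coins}

For $0<w\le1/2$, put
\[
B(w,r)=T_{1/w}(\min\{1,r\sqrt w\})=\int_0^rf_w(x)\dd x,\qquad
f_w(x)=\sqrt w\,c_{1/w}(1-wx^2)^{\frac1{2w}-1},
\]
where $f_w(x)=0$ for $x\ge w^{-1/2}$. The limits as $w\to0$ are $f_0(x)=\sqrt{2/\pi}\,e^{-x^2/2}$ and $B(0,r)=\erf(r/\sqrt2)$. Thus $F_m(r)=B(\frac1{2m},r)$ and $F(r)\le B(0,r)$. When $r$ is fixed, we write $B(w)$, and primes denote derivatives in $w$. The next lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:B}
\begin{enumerate}
\item[(a)] For $0<r\le1$, the function $B$ is strictly convex on $[0,\frac12]$. Its minimizer $w_*$ equals $\frac12$ if $r\le\frac34$, is less than $\frac14$ if $r\ge0.9$, and equals $0$ if and only if $r=1$.
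\item[(b)] For $0<r\le1$ and $w\in(0,\frac14]$, the function $B''(w)$ is nondecreasing and at most $3r/8$, and $B''(w)/w$ is nonincreasing.
\item[(c)] For $0\le u<v\le\frac12$, the ratio $f_v/f_u$ is strictly increasing on $[0,1]$ and is less than $1$ at $0$.
\item[(d)] For $r\ge1$ and $w\in[0,\frac12]$, we have $B(w,r)\ge B(0,r)$.
\end{enumerate}
\end{lemma}

\subsection{A Fourier bound}

Let $\mu$ be the Cauchy law with density $1/(2\pi(t^2+\frac14))$, whose characteristic function is $e^{-|z|/2}$. To a pair of strictly positive distributions we attach the transform
\[
H(t)=\sum_\omega P(\omega)^{1/2+it}Q(\omega)^{1/2-it}.
\]
From $\min\{a,b\}=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ we obtain
\begin{equation}\label{eq:fourier}
1-\tv{P-Q}=\int H\dd\mu .
\end{equation}
The transform is multiplicative over products, and $h=|H|^2$ is the transform of $(P\otimes Q,Q\otimes P)$. We write $H_i,h_i$ for the functions attached to $(P_i,Q_i)$.

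\begin{lemma}\label{lem:one}
Let $P=\Ber(p)$ and $Q=\Ber(q)$ with $0<q<p<1$, and put $\delta=p-q$, $\beta=p+q-1$. Then $h\le1-\delta^2$, and for every real $\sigma\ge1$,
\[
1-\int h^\sigma\dd\mu=T_{2\sigma}(\delta)+\Delta,
\]
where $\Delta\ge0$, with equality if $\beta=0$. If $\sigma\ge\frac32$ and $r:=\delta\sqrt{2\sigma}\le1$, then $\Delta\ge\frac r8\min\{\beta^2,\frac14\}$.
\end{lemma}

\begin{proof}
We have $h(t)=\chi(\ell t)$, where $\ell=\log\frac{p(1-q)}{q(1-p)}$ and
\[
\chi(\theta)=\kappa+R\cos\theta,\qquad
\kappa=pq+(1-p)(1-q)=\frac{1+\beta^2-\delta^2}2,\qquad R=\sqrt{\kappa^2-\beta^2}.
\]
The extreme values $\kappa\pm R$ are the roots of the quadratic $(1-x)(\beta^2-x)+\delta^2x$. This quadratic is nonnegative at $x=1-\delta^2\ge\kappa$, so $h\le1-\delta^2$.

The image of $\mu$ under $t\mapsto\ell t\bmod2\pi$ has Fourier coefficients $e^{-|k|\ell/2}$. Its density with respect to the uniform law is thus the Poisson kernel of radius $e^{-\ell/2}$, which equals $\delta/(1-\chi)$. With $\E$ denoting the uniform average in $\theta$,
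\[
U:=1-\int h^\sigma\dd\mu=\delta\,\E\,G(\chi),\qquad G(x)=\frac{1-x^\sigma}{1-x}.
\]

If $\beta=0$, then $\chi=(1-\delta^2)\cos^2(\theta/2)$, and the substitution $\tan(\theta/2)=\delta z$ gives
\[
1-U=\frac1\pi\int_{\mathbb R}\Big(\frac{1-\delta^2}{1+\delta^2z^2}\Big)^\sigma\frac{\dd z}{1+z^2},\qquad
\frac{\partial U}{\partial\delta}=\frac{2\sigma}\pi(1-\delta^2)^{\sigma-1}\int_{\mathbb R}\frac{\dd z}{(1+z^2)^{\sigma+1}}.
\]
Since $U$ tends to $0$ as $\delta\to0$ and to $1$ as $\delta\to1$, we conclude that $U=T_{2\sigma}(\delta)$.

Now fix $\delta$ and vary $\beta^2>0$. Then $\partial\chi/\partial(\beta^2)=\frac12-\frac{1-\kappa}{2R}\cos\theta$. Integration by parts yields
\[
\E[G'(\chi)\cos\theta]=R\,\E[G''(\chi)\sin^2\theta],\qquad
R\,\E[G''(\chi)\cos\theta\sin^2\theta]=\E[G'(\chi)(1-2\sin^2\theta)].
\]
Together with $(x^\sigma)''=2G'-(1-x)G''$, these identities give
\begin{equation}\label{eq:bias}
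\frac{\partial U}{\partial(\beta^2)}
=\frac\delta2\,\E[G'(\chi)-(1-\kappa)G''(\chi)\sin^2\theta]
=\frac{\sigma(\sigma-1)\delta}2\,\E[\chi^{\sigma-2}\sin^2\theta].
\end{equation}
Hence $\Delta\ge0$. For the last claim, we show that \eqref{eq:bias} is at least $r/8$ when $\beta^2\le\frac14$.

If $\frac32\le\sigma\le2$, Jensen's inequality gives $2\E[\chi^{\sigma-2}\sin^2\theta]\ge\kappa^{\sigma-2}\ge(5/8)^{\sigma-2}$. So \eqref{eq:bias} is at least $r\sqrt\sigma(\sigma-1)(5/8)^{\sigma-2}/(4\sqrt2)$. This expression increases with $\sigma$ and exceeds $0.13r$ at $\sigma=\frac32$.

If $\sigma\ge2$, then $\delta^2\le\frac1{2\sigma}\le\frac14$. At $x=1-2\delta^2\ge\frac12$, the quadratic above equals $\delta^2(2\beta^2-x)\le0$. Thus $\kappa+R\ge1-1/\sigma$, and $\chi\ge(1-1/\sigma)\cos^2(\theta/2)$. A beta integral gives
$\E[|\cos(\theta/2)|^{2\sigma-4}\sin^2\theta]=c_{2\sigma}/(\sigma(\sigma-\frac12))$, so \eqref{eq:bias} is at least
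\[
\frac{\delta c_{2\sigma}}2\cdot\frac{\sigma-1}{\sigma-\frac12}\Big(1-\frac1\sigma\Big)^{\sigma-2}
\ge\frac{\delta c_{2\sigma}}2\Big(1-\frac1\sigma\Big)^{\sigma-1}\ge\frac{3r}{8e}>\frac r8.
\]
Here we used $\delta c_{2\sigma}=rf_{1/(2\sigma)}(0)\ge rf_{1/4}(0)=3r/4$, which follows from Lemma~\ref{lem:B}(c).
\end{proof}

By the weighted AM--GM inequality, $\prod_i|H_i|\le\sum_iw_ih_i^{1/(2w_i)}$. Integrating and applying Lemma~\ref{lem:one}, we arrive at
\begin{equation}\label{eq:holder}
V\ge\sum_iw_i\big(B(w_i,r)+\Delta_i\big),
\end{equation}
where every $\Delta_i$ is nonnegative, and $\Delta_i\ge\frac r8\min\{\beta_i^2,\frac14\}$ if $r\le1$ and $w_i\le\frac13$.

\subsection{Proof of Theorem~\ref{thm:main}}

When $\beta=0$, the transform $H$ is real, so $H^{2m}=h^m$. By \eqref{eq:fourier} and Lemma~\ref{lem:one}, $2m$ symmetric coins with $\delta_i=r/\sqrt{2m}<1$ have $V=F_m(r)$. The remaining values of $m$ have $F_m(r)=1$. Thus the infimum of $V$ is at most $F(r)$.

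We turn to the lower bound. If $r\ge1$, it follows from \eqref{eq:holder} and Lemma~\ref{lem:B}(d). If $r\le\frac34$, then $w_*=\frac12$, and \eqref{eq:holder} gives
\begin{equation}\label{eq:small}
V\ge r/\sqrt2=F_1(r),\qquad r\le\tfrac34 .
\end{equation}
It remains to treat $\frac34<r<1$, where we distinguish two cases according to $w_*$.

\subsubsection*{The case $w_*<1/4$}

Choose an odd $N\ge5$ such that $u:=\frac1{N+1}\le w_*\le v:=\frac1{N-1}$. Suppose that $V<F(r)$. We will show that a majority vote on the first $N$ coordinates contradicts this.

Let $L$ be the affine function that agrees with $B$ at $u$ and $v$, and put $\bar w=\sum_iw_i^2$. By \eqref{eq:holder} and Jensen's inequality, $B(\bar w)<F(r)\le\min\{B(u),B(v)\}$. Convexity forces $\bar w\in(u,v)$, and so
\begin{equation}\label{eq:chord}
\sum_iw_iL(w_i)=L(\bar w)\ge F(r).
\end{equation}
Put $y_i=w_i/u$ and $D(y)=(B-L)(uy)/\alpha$, where $\alpha>0$ is chosen to make $D'(1)=-1$. Then $\alpha=\frac12u(v-u)B''(\zeta)$ for some $\zeta\in(u,v)$, so Lemma~\ref{lem:B}(b) gives
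\[
\alpha\le\frac{3r}{8(N+1)(N^2-1)}.
\]
Let $E=-\sum_iy_iD(y_i)$. By \eqref{eq:holder} and \eqref{eq:chord}, $F(r)>V\ge F(r)-u\alpha E+u\sum_iy_i\Delta_i$. Hence
\[
\sum_iy_i\Delta_i<\alpha E,
\]
and in particular $E>0$. By Lemma~\ref{lem:B}, the hypotheses of Lemma~\ref{lem:seq} in Appendix~\ref{app:seq} hold. That lemma gives
\[
y_1\le2,\qquad \sum_{i\le N}\sqrt{y_i}\ge N+\tfrac13\sqrt E,
\]
where we append coordinates with $p_i=q_i=\frac12$ if $n<N$.

Since $w_1\le2u\le\frac13$, we have $\Delta_i\ge rb_i^2/8$ for $b_i=|\beta_i|/(1+|\beta_i|)$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{i\le N}\sqrt{y_i}\,b_i\Big)^2\le\frac{8N\alpha E}r\le\frac{3NE}{(N+1)(N^2-1)}\le\frac{15}{144}E<\frac E9 .
\]
The numbers $\gamma_i=\delta_i/(1+|\beta_i|)=r\sqrt{uy_i}\,(1-b_i)$, $i\le N$, therefore have average at least $r\sqrt u$. Lemma~\ref{lem:maj} now gives $V\ge T_{N+1}(r\sqrt u)=B(u)\ge F(r)$, a contradiction.

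\subsubsection*{The case $w_*\ge1/4$}

Here $\frac34<r<0.9$, and $B(w)\ge B(\frac14)\ge F(r)$ for all $w\le\frac14$. Put
\[
\rho=r/2\in(0.375,0.45),\qquad\lambda=\rho^2,\qquad y_i=4w_i<2.
\]
Then $\delta_i=\rho\sqrt{y_i}$, $\sum_iy_i=4$, $F_1(r)=\sqrt2\rho$ and $F_2(r)=\rho(3-\lambda)/2$. The number $k$ of indices with $y_i>1$ is at most $3$.

We first record a tie-breaking inequality. Let $h_0$ be a product of functions $h_j$, with repetitions allowed, and suppose that the corresponding $y_j$ have sum $W\le\frac43$. Then
\begin{equation}\label{eq:tie}
1-\int h_ih_0\dd\mu\ge\delta_i+\tfrac12(1-\delta_i^2)\rho\sqrt W .
\end{equation}
Indeed, $h_0$ is the transform of a pair of products whose marginal distances have norm $\rho\sqrt{2W}<\frac34$. By \eqref{eq:small}, this pair is at distance at least $\rho\sqrt W$. The two bits of $(P_i\otimes Q_i,Q_i\otimes P_i)$ agree with probability at least $(1-\delta_i^2)/2$, the same under both hypotheses. Deciding by these bits when they differ, and by the best test for $h_0$ otherwise, gives \eqref{eq:tie}.

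\medskip\noindent\emph{Step 1: a mixed integral.}
Let $y_i=2-x$ with $0<x<1$, and let $y_j=y\le1$. We claim that
\begin{equation}\label{eq:mixed}
I:=\int h_ih_j^{x/y}\dd\mu\le1-F(r).
\end{equation}
Suppose first that $x\ge\frac57$ and $y\le(9x-4)/5$. Apply AM--GM to $h_i^{2/y_i}$ and $h_j^{2/y}$ with weights $y_i/2$ and $x/2$. Lemma~\ref{lem:one} and the convexity of $B$ give $1-I\ge B(w)$, where
\[
4w=\frac{(2-x)^2+xy}2\le1+\frac{(7x-5)(x-1)}5\le1.
\]
This proves \eqref{eq:mixed} for these $x$ and $y$.

Otherwise, let $m=\lfloor1/y\rfloor$ and $W=my\in(\frac12,1]$. Then $W\ge(9x-4)/5$: use $W>\frac12$ if $x<\frac57$, and $W\ge y$ if not. Write $\delta=\delta_i<0.64$, $c=\rho(1+\delta)/2<0.37$ and $\Lambda=-\log(1-c)$. We have
\[
\Lambda\le\tfrac54c\le\tfrac83\rho^2,\qquad\frac c{(1-c)\Lambda}\le1.28 .
\]
To check these, note that $\Lambda/c$ and $c/((1-c)\Lambda)$ increase with $c$, and that $c\le\rho(1+\sqrt2\rho)/2$ with $\rho>\frac38$. The weights $c^l/(l\Lambda)$, $l\ge1$, form a probability distribution with mean $c/((1-c)\Lambda)$. Jensen's inequality therefore gives $-\log(1-c\sqrt W)\ge\Lambda W^{0.64}$. By \eqref{eq:tie},
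\[
\int h_ih_j^m\dd\mu\le(1-\delta)(1-c\sqrt W)\le(1-\delta)e^{-\Lambda W^{0.64}}.
\]
If $x\le W$, Jensen's inequality for the probability measure $h_i\dd\mu/(1-\delta)$ and the exponent $x/W$ gives $I\le(1-\delta)e^{-\Lambda x}$. If $x>W$, we use $h_j\le e^{-\rho^2y}$ to obtain
\[
I\le(1-\delta)\exp\big(-\Lambda[W^{0.64}+\tfrac38(x-W)]\big)\le(1-\delta)e^{-\Lambda x}.
\]
The last step uses $x\le(4+5W)/9$ and $W^{0.64}\ge(5+13W)/18$. The latter holds at $W=\frac12$ and $W=1$, and hence in between by concavity.

In both cases $\log I\le g(y_i)$, where for $\eta\in[1,2]$ we set
\[
g(\eta)=\log(1-\delta)+(2-\eta)\log(1-c),\qquad\delta=\rho\sqrt\eta,\quad c=\rho(1+\delta)/2 .
\]
Since $g(1)=\log(1-F_2(r))$ and $g(2)=\log(1-F_1(r))$, it suffices to show that $g$ is convex. The second derivative of $\log(1-c)$ in $\eta$ is $\frac{\rho\delta}{8\eta^2(1-c)}\big(1-\frac{\rho\delta}{2(1-c)}\big)\ge0$. Therefore
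\[
g''(\eta)\ge\frac\delta{4\eta^2(1-\delta)^2}\Big[\frac{2\delta^2(1-\delta)^2}{\rho(1-c)}-(2\delta-1)\Big].
\]
The bracket is positive for $\delta\le\frac12$. For $\frac12\le\delta\le0.64$ we have $c\ge0.28$, so the bracket is at least $2(0.2304)^2/(0.45\cdot0.72)-0.28>0$. This proves \eqref{eq:mixed}.

\medskip\noindent\emph{Step 2: $k\le2$.}
Put $x_i=2-y_i$ for $i\le k$, and $Y=\sum_{j>k}y_j=4-2k+\sum_{i\le k}x_i$. Comparing exponents shows that
\[
\prod_i|H_i|=\prod_{i\le k}\prod_{j>k}\big(h_ih_j^{x_i/y_j}\big)^{y_j/(2Y)}\cdot\prod_{j>k}\big(h_j^{2/y_j}\big)^{(2-k)y_j/(2Y)} .
\]
The outer exponents are nonnegative and sum to $1$. By \eqref{eq:mixed} and Lemma~\ref{lem:one}, each function in parentheses has integral at most $1-F(r)$. Now AM--GM and \eqref{eq:fourier} give $V\ge F(r)$.

\medskip\noindent\emph{Step 3: $k=3$ and $t:=\sum_{j>3}y_j\ge\frac15$.}
Write $a_i=\sqrt{y_i}$ and $X_i=y_i-1$ for $i\le3$, so that $X:=X_1+X_2+X_3=1-t\le\frac45$. Let $h_0=\prod_{j>3}h_j$. Then $\prod_i|H_i|\le\frac12(h_1h_0+h_2h_3)$. Since $y_3\le\frac43$, two applications of \eqref{eq:tie} give
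\[
2V/\rho\ge a_1+a_2+\tfrac12a_3(1-\lambda y_2)+\tfrac12\sqrt t\,(1-\lambda y_1).
\]
We have $a_i-1\ge X_i/(1+\sqrt{1.8})\ge0.427X_i$ and $y_2\le1.4$. With $z=1+\sqrt t\in[1.44,2]$, it follows that
\[
\frac{2V}\rho-(3-\lambda)\ge\Big(0.427-\frac{\lambda\sqrt t}2\Big)X_1+\Big(0.427-\frac\lambda2\Big)X_2+0.2135(1-1.4\lambda)X_3-\frac{(1-\lambda)X}{2z}.
\]
Both the $X_i$ and their three coefficients are nonincreasing in $i$. By Chebyshev's sum inequality, the right-hand side is at least
\[
\frac X3\Big(1.0675-0.3\lambda-\frac{\lambda z}2-\frac{3(1-\lambda)}{2z}\Big).
\]
The last factor is concave in $z$, and it is positive at $z=1.44$ and at $z=2$ for all $0\le\lambda\le0.2025$. Hence $V\ge F_2(r)$.

\medskip\noindent\emph{Step 4: $k=3$ and $t<\frac15$.}
Keep the notation of Step 3, and put $S=a_1+a_2+a_3$ and $\Pi=a_1a_2a_3\le S^3/27$. By concavity, $3.34\le2+\sqrt{1+X}\le S\le\sqrt{12}$. Let $\beta=(\beta_1,\beta_2,\beta_3)$ and
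\[
\Phi(z)=a_1z_2z_3+a_2z_1z_3+a_3z_1z_2,
\]
and define $b$ by the identity $\Phi(\beta-\tau\mathbf 1)=\Phi(\beta)-2Sb\tau+S\tau^2$. This quadratic in $\tau$ is nonpositive when $\tau$ is the median of the $\beta_i$. Its minimum is then nonpositive too, so $\Phi(\beta)\le Sb^2$.

Encode the first three bits as signs $\xi_i$, with means $\beta_i\pm\delta_i$ under the two hypotheses. The majority test $\frac12(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)$ gives the first inequality below. The two events on which all three signs agree give the second.
\[
2V/\rho\ge S-\lambda\Pi-\Phi(\beta),\qquad 4V/\rho\ge\lambda\Pi+S+2S|b|+\Phi(\beta).
\]
Adding them yields $V/\rho\ge S(1+|b|)/3$. If $|b|\ge0.275$, this exceeds $\sqrt2$, and so $V\ge F_1(r)$. Otherwise, the first inequality gives
\[
2V/\rho\ge0.924S-\lambda S^3/27\ge3.086-1.38\lambda\ge3-\lambda,
\]
because $0.924S-\lambda S^3/27$ increases on $[0,\sqrt{12}]$ and $\lambda\le0.2025$. Thus $V\ge F_2(r)$, and the proof is complete. \qed

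\subsection{Proof of Theorem~\ref{thm:shape}}

The formula for $r\ge1$ follows from Lemma~\ref{lem:B}(d), since $F_m(r)\to B(0,r)$.

By Lemma~\ref{lem:B}(c), the derivative of $F_m-F_{m+1}$ is negative near $0$ and changes sign at most once on $[0,1]$. By Lemma~\ref{lem:B}(a), $F_m(1)>F_{m+1}(1)$. Hence $F_m-F_{m+1}$ has a unique zero $r_m\in(0,1)$, and it is negative on $(0,r_m)$ and positive on $(r_m,1]$.

At $r=r_m$, strict convexity of $B$ gives $F_{m+2}>F_{m+1}$, so $r_m<r_{m+1}$. For fixed $r<1$, the function $B$ decreases on the nontrivial interval $[0,w_*]$. Thus $F_m(r)<F_{m+1}(r)$, that is, $r<r_m$, for all large $m$. This shows that $r_m\to1$. Finally, for $r\in[r_{m-1},r_m]$, the sequence $F_l(r)$ is nonincreasing up to $l=m$ and nondecreasing afterwards. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Each $F_m(r)$ with $2m\le n$ is attained by $2m$ symmetric coins together with $n-2m$ pairs having $P_i=Q_i$. If $w_*\ge1/n$, then $\min_{m\le n/2}F_m(r)=F(r)$, and Theorem~\ref{thm:main} gives the lower bound. If $w_*<1/n$, then $\sum_iw_i^2\ge1/n$, and \eqref{eq:holder} and convexity give $V\ge B(\sum_iw_i^2)\ge B(1/n)=F_{n/2}(r)$. \qed

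\appendix
\section{Auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:B}}\label{app:B}

Let $\xi=x^2\le1$ and $\sigma=1/(2w)$. Then $\log f_w(x)=\log f_0(x)+K+J$, where
\[
K=\log\frac{\Gamma(\sigma+\frac12)}{\sqrt\sigma\,\Gamma(\sigma)}=-\frac12\int_0^\infty e^{-2z}\tanh(wz)\frac{\dd z}z,\qquad
J=\sum_{l\ge1}\frac{w^l\xi^l}le_l,\quad e_l=1-\frac{l\xi}{2l+2}.
\]
The integral formula follows from Gauss's integral for the digamma function: the $\sigma$-derivative of $K$ is $\frac12\int_0^\infty e^{-\sigma t}\tanh(t/4)\dd t$, and $K\to0$ as $\sigma\to\infty$.

Put $\varphi=\sech^2\cdot\tanh$, so that $K''=\int_0^\infty e^{-2z}z\varphi(wz)\dd z$. For $z\ge0$ we have $1-z^2\le\sech^2z\le1$, $0\le\varphi(z)\le z$, $\varphi'(z)\ge1-4z^2$ and $z\varphi'(z)\le\varphi(z)$. Hence
\[
-\tfrac14\le K'\le-\tfrac14+\tfrac{w^2}8,\qquad0\le K''\le\tfrac w4,\qquad K'''\ge\tfrac14-3w^2,\qquad wK'''\le K''.
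\]
The $e_l$ are positive and nonincreasing in $l$, so comparing coefficients gives
\[
\xi e_1\le J'\le\frac{\xi e_1}{1-w\xi},\qquad\xi^2e_2\le J''\le\frac{\xi^2e_2}{(1-w\xi)^2},\qquad0\le J'''\le\frac{2\xi J''}{1-w\xi}.
\]
With $g=K'+J'$, the $w$-derivatives of $f=f_w(x)$ are
\[
f'=fg,\qquad f''=f(g'+g^2),\qquad f'''=f(g''+3gg'+g^3).
\]

\emph{(a)} Since $g'>0$ for $x>0$, the function $B$ is strictly convex. Next,
\[
B'(0)=\int_0^rf_0(x)\big(-\tfrac14+x^2-\tfrac14x^4\big)\dd x=\tfrac14f_0(r)(r^3-r),
\]
so $w_*=0$ exactly when $r=1$.

At $w=\frac12$, the density $f$ is constant, $K'=4\log2-3<-0.227$, and $J'\le1.2\xi$ for $x\le\frac34$. Thus $B'(\frac12)\le r(0.4r^2-0.227)/\sqrt2<0$ for $r\le\frac34$.

At $w=\frac14$, we have $f=\frac34(1-\xi/4)$ and $K'=16\log2-\frac{34}3>-0.243$. The first two terms of the series give $J'\ge\xi-\xi^3/12$. Therefore
\[
B'(\tfrac14)\ge\tfrac34r\Big(-0.243+\frac{1.06r^2}3-\frac{r^4}{20}-\frac{r^6}{84}\Big).
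\]
The last factor increases on $[0,1]$ and is positive at $r=0.9$.

\emph{(b)} For $w\le\frac14$, the estimates above give
\[
-\tfrac14\le K'\le-0.24,\qquad K''\le\tfrac1{16}\le K''',\qquad\tfrac34\xi\le J'\le\xi,\qquad\tfrac23\xi^2\le J''\le\tfrac65\xi^2,\qquad wJ'''\le\tfrac23J''.
\]
It suffices to prove $0\le wf'''\le f''$ for the two monotonicity claims.

The inequality $f'''\ge0$ is clear if $g\ge0$. If $g<0$, then $|g|\le(1-3\xi)/4$, and
\[
3|g|g'+|g|^3\le\frac{1-3\xi}4\Big(\frac3{16}+3.6\xi^2+\frac1{16}\Big)=\frac{1-3\xi(1-4.8\xi+14.4\xi^2)}{16}\le\frac1{16}\le g''.
\]

Since $wg''\le g'-J''/3$, the inequality $wf'''\le f''$ follows from $w(3gg'+g^3)-g^2\le J''/3$. This is clear if $g\le0$. If $g>0$, then $\xi>0.24$ and $g\le0.76$, so $0.038\le J''\le1.2$ and
\[
w(3gg'+g^3)-g^2\le\tfrac34gg'-\tfrac45g^2\le\tfrac15(g')^2\le\tfrac15\big(J''+\tfrac1{16}\big)^2\le\tfrac13J''.
\]
By convexity, the last step need only be checked at $J''=0.038$ and $J''=1.2$.

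Finally, $g^2\le\frac1{16}+0.58\xi^2$, so $B''(w)\le B''(\frac14)\le\frac34\int_0^r(\frac18+1.78x^4)\dd x\le\frac38r$.

\emph{(c)} Each $\xi^le_l$ is strictly increasing in $\xi\in[0,1]$. So $g=\partial_w\log f_w(x)$ is strictly increasing in $x$, and it is negative at $x=0$. Integrate over $w\in[u,v]$.

\emph{(d)} Fix $w>0$. On the support of $f_w$, the function $\log(f_w/f_0)$ is concave in $x^2$, and it is negative at $x=0$. Hence $\{x\ge0:f_w(x)>f_0(x)\}$ is an interval. As $r$ grows, $B(w,r)-B(0,r)$ therefore starts at $0$, decreases, increases, and then decreases to $0$. It is positive at $r=1$ by (a), so it is nonnegative for all $r\ge1$. \qed

\subsection{An inequality for sequences}\label{app:seq}

\begin{lemma}\label{lem:seq}
Let $N\ge5$ and $\eps=2/(N-1)$. Let $D$ be a convex $C^2$ function on $[0,\frac{N+1}2]$ with $D(1)=D(1+\eps)=0$ and $D'(1)=-1$. Suppose that, on $(0,1+\eps]$, the function $D''(y)$ is nondecreasing and $D''(y)/y$ is nonincreasing. Let $y_1\ge y_2\ge\cdots$ be a finitely supported sequence in $[0,\frac{N+1}2]$ with sum $N+1$. If $E:=-\sum_iy_iD(y_i)>0$, then
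\[
y_1\le2\qquad\text{and}\qquad A:=\sum_{i\le N}\sqrt{y_i}-N\ge\tfrac13\sqrt E .
\]
\end{lemma}

\begin{proof}
\emph{A cubic minorant.} Put
\[
D_0(y)=\frac{(y-1)(y-1-\eps)(y+2+\eps)}{\eps(3+\eps)},\qquad\text{so that}\qquad D_0''(y)=\frac{6y}{\eps(3+\eps)}.
\]
The difference $Z=D-D_0$ satisfies $Z(1)=Z'(1)=Z(1+\eps)=0$, so $Z''$ vanishes at a point of $(1,1+\eps)$. Since $Z''(y)/y$ is nonincreasing, $Z$ is convex to the left of this point and concave from there up to $1+\eps$. Hence $D\ge D_0$ on $[0,1+\eps]$, and $D''(1)\ge D_0''(1)\ge\frac{24}7$.

Let $\psi(y)=yD(y)$. Then $\psi''=2D'+yD''\ge0$ for $y\ge1$. Moreover, the monotonicity of $D''$ on $[1,1+\eps]$ gives $D'(1+\eps)\ge-D'(1)=1$. For $y\le1$, the bound $\eps(3+\eps)\le\frac74$ gives
\begin{equation}\label{eq:d}
D(y)\ge d(y):=(1-y)G(y)=\frac{15-19y+4y^3}7,\qquad G(y)=1+\tfrac47(1-y)(2+y).
\end{equation}

\emph{Entries above $1$.} Consider at most $M$ entries exceeding $1$, with total excess $X$ over $1$. Put $z=X/M$, and let $\Sigma$ be the sum of $-\psi$ over these entries. By convexity, $\Sigma\le-M\psi(1+z)$. So if $\Sigma>0$, then $z<\eps$ and
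\[
\Sigma\le X\Big(1-\frac z\eps\Big)(1+z)\Big(1+\frac z{3+\eps}\Big).
\]
For $M=N$, this gives
\begin{equation}\label{eq:N}
\Sigma\le X\Big(1-\frac XN\Big(\frac{N-3}2-\frac1{3+\eps}\Big)\Big)\le X-\frac{X^2}7 .
\end{equation}
For $M=N-1$, it gives $X<2$ and
\begin{equation}\label{eq:N1}
\Sigma\le X\Big(1-\frac X2\Big)\Big(1+\frac X4\Big)\Big(1+\frac X{14}\Big)\le C(X):=X-\frac{X^2}7-\frac{5X^3}{28}\le\frac67X(2-X).
\end{equation}

At most $N$ entries of the sequence exceed $1$. If $y_1>2$, then $\psi(y_1)\ge2(1-\eps)\ge1$, while by \eqref{eq:N1} the remaining entries contribute at least $-\frac67$ to $\sum_i\psi(y_i)$. This contradicts $E>0$, so $y_1\le2$.

From now on, let
\[
X=\sum_{i\le N}(y_i-1)_+,\qquad Y=\sum_{i\le N}(1-y_i)_+,\qquad t=\sum_{i>N}y_i,\qquad a=\sqrt{y_N}.
\]
Then $X=1+Y-t$, the corresponding $\Sigma$ is at least $E>0$, and
\begin{equation}\label{eq:A}
A\ge0.414X-\frac Y{1+a}.
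\end{equation}
The function $yG(y)$ is concave on $[0,1]$. It is at least $1$ precisely on $[y_*,1]$, where $y_*=\frac{\sqrt{11}}2-1\approx0.658$.

\emph{Case 1: $y_N\ge y_*$.} By \eqref{eq:d}, every entry $y_i\le1$ with $i\le N$ has $\psi(y_i)\ge1-y_i$. With $\tau=1-t=X-Y$, inequality \eqref{eq:N} gives
\[
E+X^2/7\le\tau-\sum_{i>N}\psi(y_i).
\]
In particular, $\tau>0$. For $i>N$ we have $y_i\le t$, so $\psi(y_i)\ge\tau y_i$. Consequently $E+X^2/7\le\tau^2$. By \eqref{eq:A}, $A\ge0.553\tau-0.139X$. The Cauchy--Schwarz inequality gives
\[
0.139X+\tfrac13\sqrt E\le\big(7\cdot0.139^2+\tfrac19\big)^{1/2}\tau\le\tfrac12\tau ,
\]
and the claim follows.

\emph{Case 2: $y:=y_N<y_*$.} Now \eqref{eq:N1} applies, and $X<2$. Write $G=G(y)$ and $d=d(y)$. Every entry $y_i\le1$ with $i\le N$ has $\psi(y_i)\ge(1-y_i)yG$, by the concavity noted above. Every entry with $i>N$ has $\psi(y_i)\ge y_id$. Put $Y'=Y-(1-y)\ge0$, so that $t=2-X-y+Y'$. Then
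\begin{equation}\label{eq:E}
0<E\le C(X)-YyG-td=C(X)-(2-X)d-GY'.
\end{equation}
By \eqref{eq:N1}, this forces $d<\frac{12}7$, and hence $y>\frac3{19}$. Thus $a\in[\frac38,\frac56]$. The concave function $(1+a)G(a^2)$ exceeds $\frac83$ at both ends of this interval, so $Y/(1+a)\le1-a+\frac38GY'$. Also $d\ge2-\frac{16}7a^2$, because $4y^3\ge3y-1$. Combining these facts with \eqref{eq:A} and \eqref{eq:E}, we get
\[
A-\tfrac38E\ge0.414X-1+a+\tfrac38\Big[(2-X)\big(2-\tfrac{16}7a^2\big)-C(X)\Big].
\]
The right-hand side is concave in $a$, so it is enough to examine the two endpoints.

At $a=\frac38$, the inequality $X^3\ge3X^2-\frac94X$ gives $C(X)\le\frac{157}{112}X-\frac{19}{28}X^2$. The right-hand side is then at least $0.633-0.742X+0.254X^2>0.09$.

At $a=\frac56$, we use $C(X)\le X-X^2/7$. The right-hand side is then at least $0.142-0.116X+0.053X^2>0.078$.

Both values exceed $\frac2{27}$. Therefore $A\ge\frac2{27}+\frac38E\ge\frac13\sqrt E$.
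\end{proof}

\end{document}
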